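# Sequential Information Design at the Minimax Rate: Tight Regret for Markov Persuasion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov persuasion process (MPP), a sender steers a Markovian environment by making recommendations that myopic receivers must be willing to follow. For linear MPPs with contextual priors, Wu et al. (2022) gave a persuasive learning algorithm with regret $\tilde O(d_\phi d_\psi^{3/2}H^2\sqrt T/(p_0D))$. We determine the minimax regret when contexts and initial states form an arbitrary fixed sequence. After a polynomial burn-in, it is
$$\tilde\Theta\Big(\sqrt{d_\psi}\,H^{7/4}\sqrt T+\frac{\sqrt{d_\phi}\,H^2\sqrt T}{p_0D}\Big).$$
The algorithm uses regression weights that depend on the next state. Against an adaptive adversary we prove the bound $\tilde O((d_\psi+d_\phi/(p_0D))H^2\sqrt T)$. Its second term is optimal, and its first term is optimal for every fixed $H\ge2$.

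## 1 Introduction

A platform that advises drivers, sellers or advertisers cannot dictate their actions, yet those actions determine its future. Wu et al. [1] modeled this situation as a Markov persuasion process. Their algorithm, OP4, is optimistic about the dynamics and pessimistic about the prior. It is persuasive with high probability and has regret of order $\sqrt T$.

Their main theorem leaves open the correct dependence on the transition dimension $d_\psi$, the prior dimension $d_\phi$, the horizon $H$, and the regularity parameters $p_0,D$. Optimal algorithms for linear MDPs do not answer this question. Contexts change which recommendations are persuasive, so each episode has its own optimal value function.

### 1.1 Our Results and Contributions

The table shows regret divided by $\sqrt T$, without logarithms. The proof in [1] yields more than the stated theorem, so we list both.

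| Result | Adversary | Regret$/\sqrt T$ |
|---|---|---|
| [1], as stated | adaptive | $d_\phi d_\psi^{3/2}H^2/(p_0D)$ |
| [1], from the proof | adaptive | $d_\psi^{3/2}H^2+d_\phi H^2/(p_0D)$ |
| Theorem 1, upper bound | adaptive | $d_\psi H^2+d_\phi H^2/(p_0D)$ |
| Theorem 3(b), lower bound | adaptive | $d_\psi H+d_\phi H^2/(p_0D)$ |
| **Theorems 2 and 3(a), tight** | oblivious | $\sqrt{d_\psi}H^{7/4}+\sqrt{d_\phi}H^2/(p_0D)$ |

Theorem 1 improves [1] under the same assumptions. It is minimax optimal when $d_\psi\le d_\phi/(p_0D)$. Our main result is the last row. Together, the bounds show that adaptivity costs a square root of each dimension, and that contexts raise the horizon exponent of learning the dynamics from $3/2$ to $7/4$.

### 1.2 Related Work

**Learning to persuade.** Robustness to a set of candidate priors is due to Zu et al. [2]. Their $\Omega(\sqrt T)$ lower bound exploits the cost of being persuasive for several nearby priors, as does one of ours. Bacchiocchi et al. [3] study tabular MPPs with unknown receiver utilities and allow violations of persuasiveness. Li and Lin [4] infer a prior from best responses, under a different protocol. We know of no earlier improvement of the bound of [1] in its model.

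**Efficient reinforcement learning.** OP4 builds on LSVI-UCB [5]. Theorem 1 instead uses the global optimism of Zanette et al. [6]. For a fixed linear MDP, variance-weighted regression gives $\tilde O(dH^{3/2}\sqrt T)$ [7, 8]. Chen and Zhang [9] retain the exponent $3/2$ for tabular MDPs with episode-dependent action sets. Theorem 3 shows that this is impossible with linear features.

Theorem 2 borrows independent levels [10], reward-free exploration [11], reference value functions [12], and variance- and leverage-based scaling [13]. Its additional ingredients are next-state weights and a cascade that keeps estimation data independent of exploration. Lattimore [14] proved a related price of adaptivity for regression confidence intervals.

## 2 Preliminaries

### 2.1 Basics of Information Design

A scheme $\pi(a\mid\omega)$ recommends an action from a finite set $\mathcal A$ after seeing an outcome $\omega\sim\mu$. For a receiver with utility $u\in[0,1]$, it is *persuasive* if
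$$\mathbb E_{\omega\sim\mu}\big[\pi(a\mid\omega)\,(u(\omega,a)-u(\omega,a'))\big]\ge0\qquad\text{for all }a,a'.$$
*Full revelation* recommends the receiver's best action at each outcome. It is persuasive for every prior.

### 2.2 Basics of Regression and Concentration

Let $\Gamma_t=\lambda I+\sum_{\tau<t}\psi_\tau\psi_\tau^\top$ for predictable vectors $\psi_\tau$. The first two facts below are from [15]. The third is the multiplicative Chernoff bound for martingales, and the fourth combines it with Bernstein's inequality.

- **(F1)** If the $z_\tau$ are conditionally centered and $\sigma$-sub-Gaussian, then with probability at least $1-e^{-r}$, for all $t$, $\|\sum_{\tau<t}z_\tau\psi_\tau\|^2_{\Gamma_t^{-1}}\le\sigma^2(\log\det(\Gamma_t/\lambda)+2r)$.
- **(F2)** $\sum_{t\le T}\min\{1,\|\psi_t\|^2_{\Gamma_t^{-1}}\}\le2\log\det(\Gamma_{T+1}/\lambda)$.
- **(F3)** For adapted $X_t\in[0,B]$, with probability at least $1-2e^{-r}$, each of $\sum X_t$ and $\sum\mathbb E_{t-1}X_t$ is at most twice the other plus $O(Br)$.
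- **(F4)** For independent $|X_\tau|\le B$, with probability at least $1-4e^{-r}$, $|\sum(X_\tau-\mathbb EX_\tau)|\lesssim\sqrt{r\sum X_\tau^2}+Br$.

We write $[y]_{[a,b]}$ for $y$ clipped to $[a,b]$.

## 3 Markov Persuasion Processes

### 3.1 The Model with Contexts and Linear Parameterization

We use the model of [1]. An episode begins with a public initial state $s_1$ and contexts $c_1,\dots,c_H$. The sender commits to a policy $\pi_h(a\mid s,\omega)$. At step $h$, write $x=(s,\omega,a)$. The sender observes her utility $v_h(x)\in[0,1]$ and the next state, where
$$v_h(x)=\psi(x)^\top\gamma_h,\qquad P_h(\cdot\mid x)=\psi(x)^\top M_h(\cdot),\qquad \omega_h=f(\phi(c_h)^\top\theta_h)+z_h .$$
The noises $z_h$ are independent, centered and $\sigma$-sub-Gaussian. The sender knows their law, the link $f$, the features $\psi\in\mathbb R^{d_\psi}$ and $\phi\in\mathbb R^{d_\phi}$, and the receivers' utilities $u_h(s,\omega,a)$. She does not know $\gamma_h,M_h,\theta_h$.

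The norms of $\psi,\phi,\gamma_h,\theta_h$ are at most $\Psi,\Phi,L_\gamma,L_\theta$. The total variations of the coordinates of $M_h$ sum to at most $L_M$. Let $\mu_m$ be the law of $f(m)+z$. As in [1], we assume the following.

**Smoothness.** On $[-\Phi L_\theta,\Phi L_\theta]$ we have $\kappa\le|f'|\le K$, $|f''|\le K_2$, and $\|\mu_m-\mu_{m'}\|_1\le L_\mu|f(m)-f(m')|$.

**$(p_0,D)$-regularity.** At every step, state and context, each action is better for the receiver than all others by at least $D$ with probability at least $p_0$. In particular, $|\mathcal A|\le1/p_0$.

### 3.2 Learning Setup and Benchmarks

An *oblivious* adversary fixes all contexts and initial states in advance. An *adaptive* adversary may choose them from the past data. Both may know the instance.

Let $V_t^\pi$ be the value of $\pi$ in episode $t$ when it is obeyed. Let $V_t^*$ be the largest value of a policy that is persuasive at every step and state. The regret is $\operatorname{Reg}(T)=\sum_{t\le T}(V_t^*-V_t^{\pi_t})$. A run is *persuasive* if all its policies are. We analyze the process in which receivers obey, which agrees with the real process until the first nonpersuasive policy.

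**Conventions.** We treat $\sigma,\kappa,K,K_2,L_\mu$ as constants and assume, as in [1], that maximizers can be selected measurably. Put
$$N=2+THd_\psi d_\phi|\mathcal A|/\delta+\Psi+\Phi+L_\gamma+L_\theta+L_M,\qquad \iota=C\log N,\qquad\lambda=N^{-C},$$
where $C$ denotes large constants that may differ. The notation $\tilde O$ hides powers of $\iota$, and "poly" means a polynomial in $d_\psi,d_\phi,H,\iota$. "With high probability" (w.h.p.) means with probability $1-N^{-c}$ for a constant $c$ as large as needed. All nets have mesh $N^{-C}$, fine enough to make rounding errors negligible.

## 4 Reinforcement Learning in MPPs: Separating Pessimism from Optimism

In the upper-bound algorithms and proofs, we **divide the sender's utilities by $H$**, so values lie in $[0,1]$. Theorems are stated in the original scale. We write $d=d_\psi$ and $\mathcal T_hV=v_h+P_hV$, and often omit the indices $t$ and $h$.

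### 4.1 Pessimism about the Prior

**Lemma 1 (Intervals).** From contexts and past outcomes alone, one can compute intervals $I_h^t$, from a fixed family of size $N^{O(1)}$, that w.h.p. all contain $\phi(c_h^t)^\top\theta_h$. With $\epsilon_h^t=\min\{2,L_\mu K|I_h^t|\}$ and $e_t=\sum_h\epsilon_h^t$,
$$\sum_te_t=\begin{cases}\tilde O(Hd_\phi\sqrt T)&\text{for adaptive adversaries,}\\ \tilde O(H\sqrt{d_\phi T}+Hd_\phi^4)&\text{for oblivious adversaries.}\end{cases}$$

The proof is in Appendix A.1. Call a policy *admissible* if, at every step $h$ and state, it is persuasive for all $\mu_m$ with $m\in I_h^t$. Let $V_t^\circ$ be the largest true value of an admissible policy. The next lemma is the mixing argument of [1].

**Lemma 2 (Pessimism).** On the event of Lemma 1, admissible policies are persuasive and $V_t^*-V_t^\circ\le e_t/(p_0D)$.

*Proof.* At step $h$, replace the optimal scheme by full revelation with probability $\min\{1,\epsilon_h/(p_0D)\}$. If this probability is below one, regularity gives every constraint slack at least $\epsilon_h$. Changing the prior within the interval moves a constraint by at most $\epsilon_h$. So the mixture is admissible. It departs from the optimal policy with probability at most $e_t/(p_0D)$. ∎

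Let $\hat\mu_h$ be the prior at the midpoint of $I_h^t$, and define
$$(G_hQ)(s)=\max_{\pi\text{ admissible}}\ \mathbb E_{\omega\sim\hat\mu_h,\,a\sim\pi}Q(s,\omega,a).$$
This operator is monotone, subadditive, commutes with constants, and is 1-Lipschitz in the supremum norm. A policy attaining the maximum is *greedy*.

Suppose $Q_h\in[0,2]$, $V_h=G_hQ_h$ and $V_{H+1}=0$. Replacing $\hat\mu_h$ by the true prior changes an expectation of $Q_h$ by at most $\epsilon_h$. Telescoping gives
$$V_1(s_1)-V^\pi-\mathbb E_\pi\sum_h(Q_h-\mathcal T_hV_{h+1})(x_h)\ \begin{cases}\ge-e_t&\text{for admissible }\pi,\\ \le e_t&\text{for greedy }\pi.\end{cases}\tag{1}$$

### 4.2 Warm-up: Adaptive Adversaries

Fix a step and a set of past episodes, with features $\psi_\tau$, utilities $v_\tau$, next states $s'_\tau$ and Gram matrix $\Gamma$. Define
$$\hat{\mathcal T}V(x)=\psi(x)^\top\Gamma^{-1}\sum_\tau\psi_\tau\,(v_\tau+V(s'_\tau)),$$
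and define $\hat PV$ likewise without $v_\tau$. Suppose a fixed class of $[0,2]$-valued functions has a net of log-size at most $r$, where $r\ge d\iota$. By (F1) and a union bound, w.h.p., for every $V$ in the class and every $x$,
$$|\hat{\mathcal T}V-\mathcal TV|(x),\quad|\hat PV-PV|(x)\ \le\ \beta(x):=C\sqrt r\,\|\psi(x)\|_{\Gamma^{-1}}.\tag{2}$$

**Theorem 1.** There is an algorithm that, against every adaptive adversary and with probability at least $1-\delta$, is persuasive and has regret $\tilde O\big((d_\psi+d_\phi/(p_0D))H^2\sqrt T\big)$.

*Proof.* Given vectors $q_h$ with $\|q_h\|\le L_\gamma+L_M$, put $Q_h=[\psi^\top q_h]_{[0,1]}$ and $V_h=G_hQ_h$. There are only $N^{O(1)}$ operators $G_h$, so (2) holds for these functions with $r=O(d\iota)$, using all past episodes.

Following [6], choose $(q_h)$ to maximize $V_1(s_1)$ subject to $|\psi^\top q_h-\hat{\mathcal T}_hV_{h+1}|\le\beta_h$ everywhere, and play greedily. The exact recursion $Q_h=\mathcal T_hV_{h+1}$ is feasible by (2). Hence (1) gives $V_1(s_1)\ge V_t^\circ-e_t$, and then
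$$V_t^\circ-V_t^{\pi_t}\le2e_t+\mathbb E_{\pi_t}\sum_h\min\{1,2\beta_h(x_h)\}.$$
By (F3), Cauchy–Schwarz and (F2), the last terms sum to $\tilde O(dH\sqrt T)$. Apply Lemmas 1 and 2, and multiply by $H$. ∎

We do not claim that this global maximization is computationally efficient.

## 5 Minimax-Optimal Learning in the General Markov Persuasion Process

### 5.1 Algorithm: Cascade-OP4

Set $\rho=Cd\sqrt\iota$, $\xi=1/(4\rho H^2)$, $B=6\sqrt H\rho^2$, $\eta=(Bd\iota)^{-C}$ and $L=\lceil\log_2T\rceil$.

**Levels.** Each episode independently draws a level $\ell\in\{0,\dots,L\}$ with probability $\alpha_\ell$ and plays the policy $\pi^\ell$ defined below. Here $\alpha_0=T^{-1/2}$, and $\alpha_\ell\propto2^\ell$ for $\ell\ge1$. A level-0 episode joins the set $\mathsf D_0$. At level $\ell\ge1$, a fair coin sends the episode to the *design* set $\mathsf D_\ell$ or the *estimation* set $\mathsf E_\ell$.

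Let $\hat{\mathcal T}^\ell$, $\hat P^\ell$ and $\beta^\ell=\rho\|\psi\|_{\Gamma^{-1}}$ be computed from $\mathsf D_\ell$. All quantities are recomputed in each episode from past data, and all value functions vanish at step $H+1$.

**The pilot.** Level 0 computes an optimistic reference and its uncertainty:
$$\begin{aligned}\bar Q_h&=[\hat{\mathcal T}^0\bar V_{h+1}+\beta^0]_{[0,(H-h+1)/H]},&\bar V_h&=G_h\bar Q_h,\\ U_h&=[\hat P^0W_{h+1}+3\beta^0]_{[0,1]},&W_h&=G_hU_h.\end{aligned}$$
The policy $\pi^0$ is greedy for $U$. At step $h$, define the nonnegative functions $F$ and $\nu$ by
$$\begin{aligned}F(x,s)^2&=(\bar V_{h+1}(s)-\bar Q_h(x))^2+(\rho W_{h+1}(s)+1/H)^2,\\ \nu(x)^2&=1/H+[\hat P^0(\bar V_{h+1}^2)(x)-\bar Q_h(x)^2]_{[0,1]}+\rho^4U_h(x).\end{aligned}$$
We write $F_\tau,\nu_\tau$ for these functions in episode $\tau$.

**Next-state weights.** Fix $\ell\ge1$ and $h$. Let $A_t=\lambda I+\sum_{\tau\in\mathsf D_\ell,\,\tau<t}y_\tau y_\tau^\top$, where for $\tau\in\mathsf D_\ell\cup\mathsf E_\ell$,
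$$\bar\nu_\tau=\max\{\nu_\tau(x_\tau),\ \eta^{-1/2}\|\psi_\tau\|_{A_\tau^{-1}}\},\qquad y_\tau=\psi_\tau/\bar\nu_\tau,\qquad w_\tau(s)=1+\sqrt H\,F_\tau(x_\tau,s)^2.$$
Each possible next state $s$ gets its own Gram matrix. For $\mathsf S\in\{\mathsf D_\ell,\mathsf E_\ell\}$, put
$$\Lambda_{\mathsf S}(s)=\lambda I+\sum_{\tau\in\mathsf S}w_\tau(s)y_\tau y_\tau^\top,\qquad k^{\mathsf S}_\tau(x,s)=\frac{w_\tau(s)}{\bar\nu_\tau}\,\psi(x)^\top\Lambda_{\mathsf S}(s)^{-1}y_\tau .$$
Let $\hat v=\hat{\mathcal T}^\ell0$ be the ridge estimate of the utility. The estimator and its width are
$$\begin{aligned}\tilde{\mathcal T}^\ell V(x)&=\hat v(x)+\bar Q_h(x)+\sum_{\tau\in\mathsf E_\ell}k_\tau^{\mathsf E_\ell}(x,s'_\tau)\,(V(s'_\tau)-\bar Q_h(x)),\\ b^\ell(x)^2&=C\iota\Big(\|\psi(x)\|_{A_t^{-1}}^2+\sum_{\tau\in\mathsf D_\ell}F(x,s'_\tau)^2\,k_\tau^{\mathsf D_\ell}(x,s'_\tau)^2\Big).\end{aligned}$$
Put $\bar b^\ell=\min\{b^\ell,\xi\}$ and $\bar b^0=\xi$.

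**Planning.** For $\ell\ge1$, compute backwards in $h$:
$$\begin{aligned}Z_h^\ell&=\min\big\{\hat{\mathcal T}^0V^\ell_{h+1}+\beta^0,\ \ \hat{\mathcal T}^\ell V^\ell_{h+1}+\beta^\ell,\ \ \tilde{\mathcal T}^{\ell-1}V^\ell_{h+1}+b^{\ell-1}\big\},\\ Q_h^\ell&=[Z_h^\ell]_{[(\bar Q_h-U_h)_+,\ \bar Q_h+4(H-h)\xi]}+4\bar b^\ell,\qquad V_h^\ell=G_hQ_h^\ell .\end{aligned}\tag{3}$$
The third entry of the minimum is omitted when $\ell=1$. The policy $\pi^\ell$ is greedy for $Q^\ell$. Thus transitions in $\mathsf E_\ell$ affect only the levels above $\ell$.

Given the intervals, the algorithm uses linear algebra and polynomially many one-step maximizations $G_h$. It does not need $p_0$ or $D$.

### 5.2 Regret Guarantees

**Theorem 2.** Suppose $T\ge\operatorname{poly}(d_\psi,d_\phi,H,\iota)$. Against every oblivious adversary, with probability at least $1-\delta$, Cascade-OP4 is persuasive and
$$\operatorname{Reg}(T)=\tilde O\Big(\sqrt{d_\psi}\,H^{7/4}\sqrt T+\sqrt{d_\phi}\,H^2\sqrt T/(p_0D)\Big).$$

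**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $p_0,D\le c$, $H\ge2$, $d_\psi\ge4$, $d_\phi\ge1$ and $T\ge(d_\psi d_\phi H/(p_0D))^C$. Suppose an algorithm is persuasive with probability at least $0.99$ for every instance and every adversary of the given type. Then its worst-case expected regret is at least

- **(a)** $c\big(\sqrt{d_\psi}H^{7/4}+\sqrt{d_\phi}H^2/(p_0D)\big)\sqrt T$ for oblivious adversaries;
- **(b)** $c\big(d_\psi H+d_\phi H^2/(p_0D)\big)\sqrt T$ for adaptive adversaries.

The hard instances have at most three actions, the identity link, $\sigma,L_\mu\le2$, and norm bounds polynomial in $d_\psi,H$. Theorem 3 is proved in Appendices A.4 and A.5.

## 6 Proof of the Upper Bound and Technical Highlights

### 6.1 Proof of Theorem 2

Each of $\bar Q,U,Q^\ell$ is a fixed formula in $+,-,\times,\min,\max,\sqrt{\cdot}$, applied to $O(1)$ quadratic polynomials in $\psi$ with coefficients $N^{O(1)}$. For example, $(b^\ell)^2=\psi^\top(X_0+\bar QX_1+\bar Q^2X_2)\psi$ for some matrices $X_i$. Hence $\bar V,\bar V^2,W,V^\ell$ lie in a fixed class $\mathcal V$ of $[0,2]$-valued functions with a net of log-size $O(d^2\iota)\le\rho^2$. So (2) holds for $\mathcal V$ with the widths $\beta^\ell$.

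Clipping and subadditivity give
$$(\bar V_h-W_h)_+\le V_h^\ell\le\bar V_h+4(H-h+1)\xi.\tag{4}$$

We need three lemmas, each holding w.h.p. They are proved in Appendix A.2, Appendix A.3 and Section 6.2, respectively.

**Lemma 3 (Pilot).**

(a) $\mathcal T_hV^\ell_{h+1}$ lies in the clipping interval of (3).

(b) $1/H+\mathbb E_{s\sim P_h(\cdot|x)}F(x,s)^4\lesssim\nu(x)^2$.

(c) Along the played trajectories, $\sum_{t,h}U_h(x_h^t)\le\operatorname{poly}\cdot T^{3/4}$ and $\sum_{t,h}\nu(x_h^t)^2\lesssim T$.

**Lemma 4 (Optimism).** For each $t,h$ and $\ell\ge1$, there is an exceptional set of $x$ whose probability is at most $1/(TH)$ under every policy. Outside it, $|\tilde{\mathcal T}^\ell V-\mathcal TV|\le b^\ell$ for all $V\in\mathcal V$ with $|V-\bar V_{h+1}|\le W_{h+1}+4H\xi$.

**Lemma 5 (Total width).** Let $\chi_h^\ell=4\bar b^\ell+2\min\{1,\beta^\ell\}\mathbf 1\{U_h\ge\xi\}$. For $\ell\ge1$,
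$$\sum_{t\in\mathsf D_\ell}\sum_h\chi_h^\ell(x_h^t)=\tilde O(H^{3/4}\sqrt{dT}).$$

By (2), (4) and Lemmas 3(a) and 4, outside the exceptional sets the clipped $Z_h^\ell$ exceeds $\mathcal TV^\ell_{h+1}$ by an amount in $[0,2\min\{1,\beta^0,\beta^\ell,b^{\ell-1}\}]$, where $b^0=\infty$. If $\beta^0\le\xi$, this amount is at most $2\bar b^{\ell-1}$. If $\beta^0>\xi$, then $U_h\ge\xi$ by (2). Therefore
$$4\bar b^\ell\ \le\ Q_h^\ell-\mathcal TV_{h+1}^\ell\ \le\ 2\bar b^{\ell-1}+\chi_h^\ell.\tag{5}$$

Fix an episode and define
$$\mathcal B_\ell(\pi)=\mathbb E_\pi\sum_h\bar b^\ell(x_h),\qquad \Delta_\ell=\max_{\pi\text{ admissible}}\big[V^\pi+4\mathcal B_\ell(\pi)\big]-V^\circ,\qquad R_\ell=V^\circ-V^{\pi^\ell}.$$
Both $\Delta_\ell$ and $R_\ell$ are nonnegative, and $\Delta_0=4H\xi\le1$. Using both sides of (1) and (5),
$$\Delta_\ell+R_\ell\le2\mathcal B_{\ell-1}(\pi^\ell)+Y_\ell,\qquad Y_\ell:=\mathbb E_{\pi^\ell}\sum_h\chi_h^\ell(x_h)+2e_t+C/T .$$
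The term $C/T$ pays for the exceptional sets. By the definition of $\Delta_{\ell-1}$, we have $4\mathcal B_{\ell-1}(\pi^\ell)\le\Delta_{\ell-1}+R_\ell$. Hence
$$\Delta_\ell+\tfrac12R_\ell\le\tfrac12\Delta_{\ell-1}+Y_\ell,\qquad\text{so}\qquad\tfrac12R_\ell\le2^{-\ell}+\sum_{j=1}^\ell2^{j-\ell}Y_j .$$
Since $\alpha_\ell2^{j-\ell}=\alpha_j$ and $\alpha_\ell2^{-\ell}\le1/T$,
$$\sum_{\ell=0}^L\alpha_\ell R_\ell\le T^{-1/2}+2L\Big(\frac1T+\sum_{j=1}^L\alpha_jY_j\Big).$$

Now sum over episodes. An episode joins $\mathsf D_j$ with probability $\alpha_j/2$, so (F3) and Lemma 5 bound the right side. Another use of (F3) passes from the left side to the levels actually drawn. This gives
$$\sum_t(V_t^\circ-V_t^{\pi_t})=\tilde O\Big(H^{3/4}\sqrt{dT}+\sum_te_t\Big).$$
All played policies are admissible. Apply Lemmas 1 and 2, and multiply by $H$. ∎

### 6.2 The Exponent 7/4: Proof of Lemma 5

Fix $\ell$ and $h$, and let all sums run over $\mathsf D_\ell$. Write $\Lambda_t(s)$ for the design matrix before episode $t$. Since $w_t\le B$ and $\Lambda_t(s)\succeq A_t$, we have $w_t(s)\|y_t\|^2_{\Lambda_t(s)^{-1}}\le B\eta\le1$. The Sherman–Morrison formula therefore gives, for every $s$,
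$$w_t(s)\,\Lambda_t(s)^{-1}y_ty_t^\top\Lambda_t(s)^{-1}\preceq2\big(\Lambda_t(s)^{-1}-\Lambda_{t+1}(s)^{-1}\big).$$
Telescoping and using $F_t(x_t,s)^2\le w_t(s)/\sqrt H$,
$$\sum_{t>\tau}F_t(x_t,s)^2\,\big(y_t^\top\Lambda_t(s)^{-1}y_\tau\big)^2\le\frac2{\sqrt H}\|y_\tau\|^2_{A_\tau^{-1}} .$$
Take $s=s'_\tau$ and exchange the order of summation:
$$\sum_t\frac{b^\ell(x_t)^2}{\bar\nu_t^2}\lesssim\iota\sum_\tau\|y_\tau\|^2_{A_\tau^{-1}}\Big(1+\frac{w_\tau(s'_\tau)^2}{\sqrt H\,\bar\nu_\tau^2}\Big).$$

Each summand is at most $2B^4\eta\le1$. By Lemma 3(b), the conditional mean of $w_\tau(s'_\tau)^2$ is $O(H\bar\nu_\tau^2)$. So (F3) and (F2) bound the display by $O(\sqrt H\,d\iota^2)$.

If $\bar\nu_t>\nu_t(x_t)$, then $\|y_t\|^2_{A_t^{-1}}=\eta$. By (F2) this happens $O(d\iota/\eta)$ times per step. Cauchy–Schwarz over the remaining pairs $(t,h)$, together with Lemma 3(c), gives
$$\sum_{t,h}\bar b^\ell(x_h^t)\le\operatorname{poly}+O\big(\sqrt{T\cdot H^{3/2}d\iota^2}\big).$$
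Finally, at most $\operatorname{poly}\cdot T^{3/4}$ pairs have $U_h\ge\xi$. By Cauchy–Schwarz and (F2), their values of $\min\{1,\beta^\ell\}$ sum to at most $\operatorname{poly}\cdot T^{3/8}\le\sqrt T$. ∎

## 7 Conclusion

For oblivious contexts and polynomially large $T$, we have determined the minimax regret of persuasive learning in linear MPPs, up to logarithms. For adaptive contexts, the cost of learning the prior is also tight. We have not determined the horizon dependence of learning the dynamics adaptively. That cost lies between $(d_\psi H+\sqrt{d_\psi}H^{7/4})\sqrt T$ and $d_\psi H^2\sqrt T$. We have also not optimized the burn-in of Theorem 2.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Fix $h$. Let $m_t=\phi_t^\top\theta$, $\Sigma_t=\lambda I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$, $l_t=\|\phi_t\|_{\Sigma_t^{-1}}$ and $n=d_\phi\iota$.

**Adaptive contexts.** Following [16], let $\hat\theta_t$ minimize $\|\sum_{\tau<t}(f(\phi_\tau^\top\theta')-\omega_\tau)\phi_\tau\|_{\Sigma_t^{-1}}$ over $\|\theta'\|\le L_\theta$. By (F1), this objective is $O(\sqrt n)$ at $\theta$, and hence also at $\hat\theta_t$. Take the inner product of the difference of these two vectors with $\hat\theta_t-\theta$:
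$$\kappa\sum_{\tau<t}(\phi_\tau^\top(\hat\theta_t-\theta))^2\lesssim\sqrt n\,\|\hat\theta_t-\theta\|_{\Sigma_t}.$$
So $\|\hat\theta_t-\theta\|_{\Sigma_t}\lesssim\sqrt n$, and $\hat m_t=\phi_t^\top\hat\theta_t$ has error $O(\sqrt n\,l_t)$. Use this radius. By (F2), $\sum_t\epsilon_h^t=\tilde O(d_\phi\sqrt T)$.

**Oblivious contexts.** The set $S=\{t:l_t^2\le n^{-3}\}$ is deterministic. By (F2), it omits $O(n^4)$ episodes, in which we use the whole range as the interval. For $t\in S$, Taylor's theorem gives
$$\hat m_t+\frac{\omega_t-f(\hat m_t)}{f'(\hat m_t)}=m_t+\frac{z_t}{f'(\hat m_t)}+r_t,\qquad|r_t|\lesssim nl_t^2 .$$
Thus $\sum_{t\in S}r_t^2\lesssim n^{-1}\sum_{t\in S}l_t^2\lesssim1$.

Run ridge regression of the left side on $\phi_\tau$ over past $\tau\in S$, with Gram matrix $\tilde\Sigma_t$. The prediction at $\phi_t$ has deterministic coefficients whose Euclidean norm is at most $\|\phi_t\|_{\tilde\Sigma_t^{-1}}$. The noise is conditionally $(\sigma/\kappa)$-sub-Gaussian, and Cauchy–Schwarz controls the $r_\tau$. So the error is $O(\sqrt\iota\,\|\phi_t\|_{\tilde\Sigma_t^{-1}})$ w.h.p. Use this radius and apply (F2).

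In both cases, round the endpoints outward to multiples of $1/T$ and intersect with $[-\Phi L_\theta,\Phi L_\theta]$. ∎

### A.2 Proof of Lemma 3

By (2),
$$0\le\bar Q_h-\mathcal T\bar V_{h+1}\le2\beta^0,\qquad\min\{1,PW_{h+1}+2\beta^0\}\le U_h\le PW_{h+1}+\min\{1,4\beta^0\}.\tag{6}$$

**(a)** By (4) and (6), $\mathcal TV^\ell_{h+1}\le\bar Q_h+4(H-h)\xi$. If $U_h=1$, the lower endpoint is zero. Otherwise, $\bar Q_h-U_h\le\mathcal T(\bar V_{h+1}-W_{h+1})\le\mathcal TV_{h+1}^\ell$.

**(b)** Let $\operatorname{Var}(x)$ be the variance of $\bar V_{h+1}$ under $P_h(\cdot\mid x)$. By (6), $|\bar Q_h-P\bar V_{h+1}|\le1/H+U_h$. With (2), this shows that the clipped term in $\nu^2$ is within $O(1/H+U_h)$ of $\operatorname{Var}$. Hence
$$\nu^2\asymp1/H+\operatorname{Var}+\rho^4U_h.\tag{7}$$
Since $\bar V,\bar Q,W\in[0,1]$,
$$\mathbb EF^4\lesssim\operatorname{Var}+(1/H+U_h)^2+\rho^4PW_{h+1}+1/H\lesssim\nu^2.$$

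**(c)** For every admissible $\pi$, we have $\mathbb E_\pi W_{h+1}\le\mathbb E_\pi U_h\le\mathbb E_\pi W_h+\epsilon_h$. Thus $\mathbb E_\pi U_h\le W_1(s_1)+e_t$. Greediness and (6) give
$$W_1(s_1)\le e_t+\mathbb E_{\pi^0}\sum_h\min\{1,4\beta^0(x_h)\}.$$
As $|\mathsf D_0|\lesssim\sqrt T$, (F2) and (F3) imply $\sum_tW_1(s_1^t)\le\operatorname{poly}\cdot T^{3/4}$. Another use of (F3) proves the first claim.

For the second, put $X_h=1-\bar V_h(s_h)\in[0,1]$. Under any admissible policy, (6) gives $\mathbb E[X_{h+1}\mid s_h]\ge X_h-\epsilon_h$. By Jensen's inequality,
$$\mathbb EX_{h+1}^2\ge\mathbb E\operatorname{Var}(x_h)+\mathbb EX_h^2-2\epsilon_h.$$
Hence $\mathbb E\sum_h\operatorname{Var}(x_h)\le1+2e_t$. Now (7) and (F3) give $\sum_{t,h}\nu^2\lesssim T+\operatorname{poly}\cdot T^{3/4}\lesssim T$. ∎

### A.3 Proof of Lemma 4

Fix $t,h,\ell$. Write $\mathsf D,\mathsf E$ for the two sets of past episodes, $A=A_t$, and $|X|_A=\|A^{-1/2}XA^{-1/2}\|$. The quantities $w_\tau$, $F$ and $1/\bar\nu_\tau$ are at most $B$. In both sets, $\|y_\tau\|_{A^{-1}}^2\le\eta$. Put $\varepsilon=1/(8B^3\sqrt d)$.

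**Step 1: independence.** Let $\mathcal H$ be generated by:

- all levels, coins and outcomes;
- the trajectories in $\mathsf D_\ell$ and at levels below $\ell$;
- the trajectories in $\mathsf E_\ell$ up to $x_h$.

Generate every transition with its own random seed. The adversary is oblivious, outcomes are exogenous, and policies at levels at most $\ell$ never use transitions from $\mathsf E_\ell$. So $\mathcal H$ does not involve the step-$h$ seeds of $\mathsf E_\ell$. Given $\mathcal H$, the states $(s'_\tau)_{\tau\in\mathsf E}$ are therefore independent, with laws $P_h(\cdot\mid x_\tau)$. The pilot, $A$, and the functions $\Lambda_{\mathsf D},\Lambda_{\mathsf E},k_\tau^{\mathsf E}$ are $\mathcal H$-measurable.

**Step 2: the Gram matrices agree.** Each coin may be regarded as tossed after its episode. If a fixed rule determines $g_\tau$ before the toss, then
$$\exp\Big(\pm\eta^{-1/2}\Big(\sum_{\mathsf D}g_\tau-\sum_{\mathsf E}g_\tau\Big)-\frac1{2\eta}\sum_{\mathsf D\cup\mathsf E}g_\tau^2\Big)$$
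is a supermartingale. So with probability at least $1-2e^{-r}$, whenever all $g_\tau\in[0,B'\eta]$, the two sums differ by at most $\sqrt\eta\,(r+B'\sum_{\mathsf D\cup\mathsf E}g_\tau)$. We use this only with $r,B'\le(Bd\iota)^{O(1)}$. Our choice of $\eta$ then gives
$$\Big|\sum_{\mathsf D}g_\tau-\sum_{\mathsf E}g_\tau\Big|\le\frac\varepsilon{4B}\Big(1+\sum_{\mathsf D}g_\tau\Big).\tag{8}$$

Apply this to $g_\tau=(q^\top y_\tau)^2$, with a union bound over a net of $\{\|q\|\le\lambda^{-1/2}\}$. Considering those $q$ with $\|q\|_A\le1$ gives $|\lambda I+\sum_{\mathsf E}y_\tau y_\tau^\top-A|_A\le\varepsilon$. Consequently,
$$\Lambda_{\mathsf E}(s)\succeq A/2\ \text{ for all }s,\qquad\sum_{\mathsf D\cup\mathsf E}\|y_\tau\|^2_{A^{-1}}\le3d.\tag{9}$$

For fixed $s$, the rule $g_\tau=w_\tau(s)(q^\top y_\tau)^2$ similarly gives $|\Lambda_{\mathsf E}(s)-\Lambda_{\mathsf D}(s)|_A\le\varepsilon$ w.h.p. Every next-state law is dominated by $\bar M_h=\Psi\sum_i|M_h^{(i)}|$, whose mass is at most $N^2$. By Step 1 and Fubini's theorem, this bound holds w.h.p. at every $s=s'_\tau$ with $\tau\in\mathsf E$.

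**Step 3: the empirical second moments agree.** We claim that, for all $x$,
$$\sum_{\mathsf E}F(x,s'_\tau)^2k_\tau^{\mathsf E}(x,s'_\tau)^2\lesssim\|\psi(x)\|^2_{A^{-1}}+\sum_{\mathsf D}F(x,s'_\tau)^2k^{\mathsf D}_\tau(x,s'_\tau)^2.\tag{10}$$

First we sparsify $\Lambda_{\mathsf D}$ by leverage sampling [17]. Draw $n$ indices from $\mathsf D$ with probabilities proportional to $\|y_\tau\|^2_{A^{-1}}$. Each importance-weighted term has $|\cdot|_A\le Bd$. By Hoeffding's inequality applied entrywise, $n=O(B^2d^4\iota/\varepsilon^2)$ suffices for the existence of
$$\tilde\Lambda(s)=\lambda I+\sum_{i\le n}w_{\tau_i}(s)q_iq_i^\top,\qquad\|q_i\|\le N^{O(1)},$$
with $|\tilde\Lambda(s)-\Lambda_{\mathsf D}(s)|_A\le\varepsilon$ at every $s=s'_\tau$, $\tau\in\mathsf D\cup\mathsf E$.

Put $q=\psi(x)/\|\psi(x)\|_{A^{-1}}$. For a matrix function $X$, define
$$g_\tau(X)=\big(F(x,s'_\tau)\,w_\tau(s'_\tau)\,q^\top X(s'_\tau)^{-1}y_\tau/\bar\nu_\tau\big)^2.$$
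The rule $g_\tau(\tilde\Lambda)$ is specified by $O(n)$ vectors, scalars and members of $\mathcal V$. These rules have a fixed net of log-size $O(nd^2\iota)$. Also $g_\tau(\tilde\Lambda)\le4B^6\eta$. So (8) gives $\sum_{\mathsf E}g_\tau(\tilde\Lambda)\le2\sum_{\mathsf D}g_\tau(\tilde\Lambda)+1$.

If $X,X'\succeq A/2$ and $|X-X'|_A\le\varepsilon$ at $s'_\tau$, the resolvent identity gives
$$\big|\sqrt{g_\tau(X)}-\sqrt{g_\tau(X')}\big|\le4B^3\varepsilon\|y_\tau\|_{A^{-1}}.$$
By (9), such a replacement changes $(\sum g_\tau)^{1/2}$ by at most one. On $\mathsf E$, replace $\Lambda_{\mathsf E}$ by $\Lambda_{\mathsf D}$ and then by $\tilde\Lambda$. On $\mathsf D$, replace $\tilde\Lambda$ by $\Lambda_{\mathsf D}$. This proves (10).

**Step 4: concentration.** Fix $x$, and condition on $\mathcal H$ with (9) holding. For a bounded function $g$, linearity of $P_h$ gives
$$\mathbb E\sum_{\mathsf E}k_\tau^{\mathsf E}(x,s'_\tau)g(s'_\tau)=\int g(s)\,\psi(x)^\top\big(I-\lambda\Lambda_{\mathsf E}(s)^{-1}\big)M_h(ds).$$
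This differs from $Pg(x)$ by at most $\sqrt{2\lambda}\,L_M\|g\|_\infty\|\psi(x)\|_{A^{-1}}$. Also $|k_\tau^{\mathsf E}|\le2B^2\sqrt\eta\,\|\psi(x)\|_{A^{-1}}$.

Split $V-\bar Q_h(x)=g_1+g_2$, where $g_1=\bar V_{h+1}-\bar Q_h(x)$ and $g_2=V-\bar V_{h+1}$.

- The function $g_1$ is $\mathcal H$-measurable and $|g_1|\le F(x,\cdot)$. Apply (F4) with $r=\iota$.
- By hypothesis, $|g_2|\le F(x,\cdot)/\rho$. Apply (F4) with $r=2\rho^2$ over a net of $\mathcal V$. The factors of $\rho$ cancel.

The bias and range terms are $O(\|\psi(x)\|_{A^{-1}})$. So is the error of $\hat v$, because utilities are observed exactly and $A\preceq H\Gamma$, where $\Gamma$ is the unweighted Gram matrix of $\mathsf D$. With (10), the total error is at most $b^\ell(x)$ w.h.p., uniformly in $V$.

Finally, under every policy the law of $x_h$ is dominated by the product of $\bar M_{h-1}$, the true prior, and counting measure on $\mathcal A$. For $h=1$, use the point mass at $s_1^t$ in place of $\bar M_0$. This measure is deterministic and has mass at most $N^3$. Fubini's theorem and Markov's inequality bound the exceptional set. ∎

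### A.4 Proof of Theorem 3: The Transition Terms

It suffices to prove each term separately. Unused feature coordinates are set to zero.

Both constructions use actions $a=\pm1$, contexts $j\in[J]$, and outcomes $\omega=j+z$ with $z$ uniform on $[-\frac12,\frac12)$. The outcome thus reveals $j$. The receiver's utility is $\mathbf 1\{az>1/4\}$, which is $(1/4,1)$-regular. He is indifferent on the *free* outcomes $|z|\le1/4$. Features will depend on the action only at free outcomes, so $V^*$ is the unconstrained optimum. Below, $\mathbf e_i$ denotes a basis vector.

**The term $\sqrt{d_\psi}H^{7/4}$.** Let $J=\lceil\sqrt H\rceil$. If $d_\psi<2J+2$, this term is $O(H^2)$ and follows from A.5. Otherwise put $k=d_\psi-J-1\ge d_\psi/2$, and split the free values of $z$ into $k$ equal cells. Each episode uses one context at all steps, and episodes cycle through $[J]$.

The states are $0,1,\dots,J$ and $\perp$, and $s_1=0$. In context $j$, the states $j$ and $\perp$ are *dead*. They have feature $(0,0,1)$, pay zero, and lead to $\perp$. All other states pay one. Their feature is $(\mathbf e_j,a\mathbf e_i,0)$ in free cell $i$, and $(\mathbf e_j,0,0)$ otherwise.

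Draw independent uniform signs $\vartheta_{h,l,i}$. From a live state, the next state is $l\in[J]$ with probability
$$p_{jl}+a\Delta\vartheta_{h,l,i},\qquad p_{jj}=\frac1{2H},\qquad p_{jl}=\frac1{4J}\ \ (l\ne j),\qquad\Delta=c\sqrt{\frac k{T\sqrt H}}\le\frac1{8H}.$$
The perturbation is absent at nonfree outcomes. The remaining probability, at least $3/8$, goes to state $0$. This kernel is linear in the features.

Every policy survives the episode with probability at least $3/8$, and all live states have the same optimal value. So playing $a=\vartheta_{h,j,i}$ while alive in cell $i$, at a step $h\le H/2$, has optimality gap $\Omega(\Delta H)$.

Flipping $\vartheta_{h,j,i}$ changes the law of the history by a KL divergence of order at most
$$\frac{\Delta^2}k\Big(\frac TJ\cdot H+T\cdot J\Big)=O(c^2).$$
For small $c$, the total variation distance is at most $1/8$. Averaged over this sign, each episode with context $j$ therefore makes that mistake with probability at least $\frac1{2k}\cdot\frac12(\frac38-\frac18)$. Summing the gaps over $t,h,i$ gives regret $\Omega(TH^2\Delta)=\Omega(H^{7/4}\sqrt{kT})$.

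**The adaptive term $d_\psi H$.** Put $k=d_\psi-3$, $J=k^2$ and $\Delta=c/\sqrt T$. Draw $\vartheta_1,\dots,\vartheta_J$ independently and uniformly from $\{\pm1\}^k$.

An initial state is a pair $(y^+,y^-)$ of sign vectors. Action $a$ has feature $(1,y,0,0)$, where $y=y^a$ at free outcomes and $y=0$ otherwise. The next state $s\in\{\pm1\}^J$ has probability
$$2^{-J}\Big(1+\Delta\sum_l\langle y,\vartheta_l\rangle s_l\Big).$$
In context $j$, the last two feature coordinates implement an absorbing continuation worth $(H-1)\mathbf 1\{s_j=1\}$.

Split the episodes into $J$ nearly equal blocks, and use context $j$ in block $j$. Before that block, the adversary draws $\vartheta'_j\in\{\pm1\}^k$ with probability proportional to $\prod_\tau(1+\Delta\langle y_\tau,\vartheta'_j\rangle s_{\tau,j})$, the product running over past episodes. It orders $\vartheta_j,\vartheta'_j$ at random and uses this pair as the initial state throughout the block. Choosing $\vartheta'_j$ costs $(H-1)\Delta$ times the Hamming distance between the two vectors.

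We may analyze instead the experiment in which the $s_l$ are independent with means $\Delta\langle y,\vartheta_l\rangle$. Indeed, expanding the product density bounds the one-episode $\chi^2$ divergence by $O(J^2k^4\Delta^4)$. So the two experiments are $O(k^4/\sqrt T)$ apart in total variation, while the total cost is at most $THk\Delta$.

In the product experiment, flipping one coordinate of $\vartheta_j$ changes the history before block $j$ by KL divergence $O(T\Delta^2)=O(c^2)$. Hence the expected Hamming distance is at least $k/4$. Moreover, given that history and the other parameters, $\vartheta_j$ and $\vartheta'_j$ are independent posterior samples. Each displayed vector is thus equally likely to be the true one.

The block supplies KL divergence $O((T/J)k^2\Delta^2)=O(c^2)$ between these two possibilities. So the sender errs with probability at least $1/4$ at each free outcome. Her regret is $\Omega(THk\Delta)=\Omega(d_\psi H\sqrt T)$. ∎

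### A.5 Proof of Theorem 3: The Prior Terms

Let $\mu_m=\mathcal N(m,1)$, $\Phi=1$ and $L_\theta=0.1$. Put $Z=[-2p_0,2p_0]$ and $p=\mu_0(Z)\le2p_0$. Define
$$g(\omega)=\operatorname{sgn}(\omega)\mathbf 1_{Z^c}(\omega),\qquad k=\mathbf 1_Z-\tfrac p{1-p}\mathbf 1_{Z^c},\qquad u(\cdot,0)=\tfrac12,\qquad u(\cdot,\pm1)=\tfrac12\pm\tfrac g4-Dk .$$
For small $p_0,D$, this is $(p_0,D)$-regular for all $|m|\le0.1$.

There is a live state, where episodes start, and an absorbing dead state. Action $0$ in the live state pays one and stays alive. Everything else pays zero and leads to death. Two features suffice. For a scheme with $y(\omega)=\pi(0\mid\omega)$, let $\varrho(m)=\mu_m(1-y)$ be its death probability.

**Lemma 6.** Let $m,m'\in[-0.1,0.1]$.

(a) Some scheme persuasive for $\mu_m$ has $\varrho(m)\le2|m|$.

(b) Every scheme persuasive for both $\mu_m$ and $\mu_{m'}$ has $\varrho(m)\ge\min\{0.01,\ |m-m'|/(200p_0D)\}$.

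*Proof.* (a) Let $R$ range over $Z$ and the two remaining half-lines. Since $e^y\ge1+y$,
$$r:=\min_R\frac{\mu_m(R)}{\mu_0(R)}=\min_R\mathbb E_{\mu_0}\big[e^{m\omega-m^2/2}\mid R\big]\ge1-2|m|.$$
On $R$, recommend $0$ with probability $r\mu_0(R)/\mu_m(R)$, and otherwise reveal fully. This is persuasive because $\mu_0(g)=\mu_0(k)=0$. Its death probability is at most $1-r$.

(b) Put $a(m)=\mu_m(yg)$. Since $\mu_m(k)\le0$ and $k\ge-2p$, persuasiveness gives
$$|a(m)|\le4D\mu_m(yk)\le8Dp\,\varrho(m),$$
and likewise at $m'$. Cauchy–Schwarz gives $|\varrho'|\le\sqrt\varrho$, so $\sqrt\varrho$ is $\frac12$-Lipschitz.

Suppose $\varrho(m)\le0.01$. Then $\sqrt\varrho\le0.2$ on the whole interval. The derivative of $m\mapsto\mu_m(g)$ there is at least $0.78$, so $a'\ge0.78-\sqrt\varrho\ge\frac12$. Therefore
$$\tfrac12|m-m'|\le8Dp\,(\varrho(m)+\varrho(m'))\le8Dp\,\big(3\varrho(m)+\tfrac12(m-m')^2\big).$$
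The quadratic term contributes at most $\frac14|m-m'|$, and the claim follows. ∎

Now write $d=d_\phi$, and draw $\theta_h\sim\mathcal N(0,(d/T)I)$ independently. Let $\mathcal G$ be the event that all $\|\theta_h\|\le0.1$ and the run is persuasive. By the lower bound on $T$, it has probability at least $0.98$ under each adversary below.

Let $m_h^t$ be the true mean. Let $\mathcal E_{t,h}$ be the event that $\mathcal G$ holds and that the live-state scheme is also persuasive for some $|m'|\le0.1$ with $|m'-m_h^t|\ge\varepsilon$. We show that $\Pr(\mathcal E_{t,h})\ge0.02$ in two cases.

**Oblivious case, $\varepsilon=\frac12\sqrt{d/T}$.** Let the contexts cycle through the basis vectors. The posterior of $m_h^t$ is Gaussian with variance at least $d/(2T)$. Let $m'$ be an independent posterior sample. Its joint law with the scheme equals that of $m_h^t$. So with probability at least $0.98$, we have $|m'|\le0.1$ and the scheme is persuasive for $m'$. Also $|m'-m_h^t|\ge\varepsilon$ with probability at least $0.6$. A union bound proves the claim.

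**Adaptive case, $\varepsilon=d/(2\sqrt T)$.** Let $\mathcal N(\hat\theta,S)$ be the current posterior of $\theta_h$. The adversary draws $\zeta\sim\mathcal N(0,S)$ and uses $\phi=\zeta/\|\zeta\|$. Since $\operatorname{tr}S^{-1}\le2T$, we have $\operatorname{tr}S\ge d^2/(2T)$. The Paley–Zygmund inequality gives $\Pr(\|\zeta\|\ge\varepsilon)\ge1/12$.

Consider two other adversaries that differ only at $(t,h)$, where they set $\zeta=\pm(\theta_h-\hat\theta)$. The joint law of the past data, the current contexts, $\zeta$ and the chosen scheme is the same under all three adversaries. Under the two variants, the true mean is $m_\pm=\phi^\top\hat\theta\pm\|\zeta\|$.

So under the original adversary, with probability at least $0.96$, both $m_\pm$ lie in $[-0.1,0.1]$ and the scheme is persuasive for both. One of them is at distance at least $\|\zeta\|$ from $m_h^t$. Hence $\Pr(\mathcal E_{t,h})\ge\frac1{12}-0.06\ge0.02$.

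**The regret.** A policy with death probabilities $\varrho_h$ satisfies $H-V^\pi=\sum_h\big(1-\prod_{i\le h}(1-\varrho_i)\big)$. Thus
$$\frac H4\min\Big\{1,\sum_{h\le\lceil H/2\rceil}\varrho_h\Big\}\le H-V^\pi\le H\sum_h\varrho_h .$$
In both cases $\mathbb E|m_h^t|\le2\varepsilon$, and the lower bound on $T$ gives $\varepsilon/(200p_0D)\le1/(100H)$. Apply Lemma 6(b) to the algorithm on $\mathcal E_{t,h}$, and Lemma 6(a) to the benchmark. The expected regret per episode, restricted to the event that all $\|\theta_h\|\le0.1$, is at least
$$\frac{H^2}8\cdot\frac{0.02\,\varepsilon}{200p_0D}-4H^2\varepsilon .$$
This is $\Omega(H^2\varepsilon/(p_0D))$ for small $p_0D$. Summing over episodes gives both prior terms and completes the proof of Theorem 3. ∎
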